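# Interaction-adjusted Spectral Method: Optimal Error Exponent and Exact Recovery Threshold of Locally Dependent Latent Class Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines how accurately the classes of a Latent Class Model (LCM, Goodman, 1974) can be recovered when the items are locally dependent and the pattern of dependence is unknown.

There are $n$ subjects, $J$ items with $q$ categories each, and $K\ge2$ classes. Given the labels $z\in[K]^n$, the response vectors $\mathbf R_i\in[q]^J$ are independent with $\mathbf R_i\sim P_{z_i}$. An estimate is judged by
$$\ell(\widehat z,z)=\min_{\varphi\in\mathrm{perm}(K)}\frac1n\sum_{i\in[n]}\mathbf 1\{\widehat z_i\ne\varphi(z_i)\}.$$
Local dependence means that the items split into unknown blocks of size at most $m$ which are independent given the class. The dependence inside a block is arbitrary and may vary with the class. Block models of this kind appear in Marbac et al. (2015), Bowers and Culpepper (2022), Huang and Gu (2025) and Lee and Gu (2026). They include the following examples.

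1. **Polytomous LCM.** This is the case $m=1$.
2. **Ising-type graphical LCM.** The class-specific interaction matrices are block diagonal after a common unknown reordering of the items.
3. **Discretized LCM.** The responses are obtained by thresholding a Gaussian vector whose class-specific covariances are block diagonal in the same sense.

Our starting point is the manuscript *Covariance Projected Spectral Method: Exact Recovery and Hypothesis Test of Latent Class in High Dimension*, cited as CPSM. Its main result (Theorem 2 there) bounds the risk of the PCW-Clust algorithm by
$$\mathbb E\,\ell(\widehat z,z)\le\exp\{-(1-\psi_0)E_{\rm PCW}\}+Cn^{-\alpha}.\tag{1}$$
Here $\psi_0$ is a remainder, and the exponent $E_{\rm PCW}$, recalled in (6), is built from covariances projected on the span of the class means. Huang and Gu (2025) sharpened the exponent to $\mathsf{SNR}^2/2$ for their COPO algorithm, under Gaussian or block dependent noise. Both methods discard what the interactions say about the class outside that span. We determine how much of this information can be used.

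## 2 Contributions

Let $I^*$ be the smallest Chernoff information between two classes. An oracle who knows $P_1,\dots,P_K$ has risk $e^{-(1+o(1))I^*}$ (Dreveton et al., 2024).

1. **A Larger Error Exponent in Polynomial Time.** We construct an estimator with risk at most $e^{-(1-o(1))I_\gamma}$, where $I_\gamma$ is the Chernoff information left after deleting the interactions that are too weak to be located (Theorem 1). To first order $I_\gamma$ is at least $E_{\rm PCW}$, and it can exceed both earlier exponents by an unbounded factor. No initial estimate, spectral gap or bounded condition number is required, and there is no additive term $n^{-\alpha}$.

2. **A Lower Bound for Individual Models.** For models with $J^{o(1)}$ distinct block tables, the deleted interactions are useless to every estimator, even one that knows the model up to the order of the items (Theorem 2).

3. **The Minimax Exponent and the Exact Recovery Threshold.** The worst-case cost of not knowing the blocks is an explicit multiple of $J\log J/n$, subtracted from the oracle exponent (Theorem 3). For $K$ equal classes and $J/n\to\alpha\in(0,\infty)$, the minimax threshold for exact recovery is
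$$I^*=\Big(1+\frac{(m-1)K\alpha}{2m}\Big)\log n,$$
whereas the oracle threshold is $\log n$.

The results are asymptotic and concern categorical data with fixed $K$ and $m$. The bound (1) also covers general sub-Gaussian rows, and Huang and Gu (2025) also treat continuous data and dimensions beyond Condition 2 below. We claim no improvement in those settings.

## 3 Spectral Clustering and the Visible Partition

### 3.1 Notations

The numbers $K,q,m$, the constant $p$ in Condition 1 and the positive class proportions $\pi_1,\dots,\pi_K$ are fixed, while $J$ and the $P_k$ vary with $n\to\infty$. Constants $c,C$ and those in $\lesssim,\asymp$ depend only on the fixed quantities and on fixed tuning constants. Put $\pi_{\min}=\min_k\pi_k$ and $\tau=\sqrt{\log J/n}$.

For a law $F$ on $[q]^J$ and $T\subset[J]$, the *table* $F_T$ is the marginal on $T$. For a partition $\mathcal T$ of $[J]$, let $F^{\mathcal T}=\bigotimes_{T\in\mathcal T}F_T$, and let $F^{\mathcal T}_U$ be its marginal on $U$. A partition is *admissible* if its parts have size at most $m$. The partition into singletons is $\mathcal S$, and $\wedge$ denotes common refinement.

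Write $H$ for entropy and $\mathrm{KL}$ for Kullback–Leibler divergence. For a partition $\rho$ of a set $U$, define
$$D_\rho(F_U)=\sum_{S\in\rho}H(F_S)-H(F_U)=\mathrm{KL}\Big(F_U\Big\|\bigotimes_{S\in\rho}F_S\Big).$$
This is also the minimum of $\mathrm{KL}(F_U\|F')$ over all $F'$ that factorize over $\rho$. With $\phi_t(F,F')=-\log\sum_xF(x)^{1-t}F'(x)^t$, set
$$I_{ab}(\mathcal T)=\max_{t\in[0,1]}\phi_t(P_a^{\mathcal T},P_b^{\mathcal T}),\qquad d_{ab}^2(\mathcal T)=\sum_{T\in\mathcal T}\|P_{a,T}-P_{b,T}\|_1^2.$$

The flattening of $x\in[q]^J$ along $\mathcal T$ is $\Phi_{\mathcal T}(x)=(\mathbf 1\{x_T=v\})_{T\in\mathcal T,\,v\in[q]^T}$. The class centers are $\theta_k=\mathbb E_{P_k}\Phi_{\mathcal S}$. Their separations are $\Delta_{ab}=\|\theta_a-\theta_b\|_2$ and $\Delta=\min_{a\ne b}\Delta_{ab}$. Finally, $\mathcal Z_n$ is the set of label vectors whose class sizes satisfy $\max_k|n_k/n-\pi_k|\le n^{-1/3}$.

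**Condition 1.** *There is an admissible partition $\mathcal B$, whose parts are called blocks, such that $P_k=P_k^{\mathcal B}$ for all $k$. Every entry of every table $P_{k,T}$ with $|T|\le m$ is at least $p>0$.*

**Condition 2.** *$\Delta^2/(1+J/n)\to\infty$ and $\log^2J=O(n)$.*

The first half of Condition 2 is already needed for $\psi_0\to0$ in (1). Under Condition 1, $I^*=\min_{a\ne b}I_{ab}(\mathcal B)$.

### 3.2 Weighted Spectral Clustering

We use the method of Löffler et al. (2021) as a subroutine.

**Algorithm 1: Weighted Spectral Clustering**

**Input:** A data matrix $\mathbf X$. **Output:** A label for each row.

1. Compute the top-$K$ SVD $(\widehat{\mathbf U},\widehat{\mathbf D},\widehat{\mathbf V})$ of $\mathbf X$.
2. Return a $K$-means clustering of the rows of $\widehat{\mathbf U}\widehat{\mathbf D}$ whose cost is within a factor 4 of the optimum. Trying all $K$-tuples of rows as centers is enough.

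### 3.3 The Visible Partition

Attaching an item to a group means choosing among about $J$ candidates, which costs $\log J$ nats. An interaction should therefore be kept when the sample carries more information about it than this. For $\gamma>0$, let the *visible partition* $\mathcal V_\gamma$ be any minimizer, over admissible $\mathcal T$, of
$$\sum_{T\in\mathcal T}\Big\{n\sum_k\pi_kH(P_{k,T})+\gamma(|T|-1)\log J\Big\}.\tag{2}$$
The *visible Chernoff information* is
$$I_\gamma=\min_{a\ne b}I_{ab}(\mathcal V_\gamma).$$
As $\gamma$ varies, the minimizers of (2) form the principal sequence of partitions of Narayanan (1991), which Chan et al. (2016) use to cluster random variables.

**Lemma 1.** *Under Condition 1, $\mathcal V=\mathcal V_\gamma$ refines $\mathcal B$, and the following hold.*

1. *If $\rho$ partitions some $N\in\mathcal V$, then $n\sum_k\pi_kD_\rho(P_{k,N})\ge\gamma(|\rho|-1)\log J$.*
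2. *If $\rho\subset\mathcal V$ consists of parts of one block and has union $U$, then $n\sum_k\pi_kD_\rho(P_{k,U})\le\gamma(|\rho|-1)\log J$. In particular, $\|P_{k,B}-P_{k,B}^{\mathcal V}\|_1\lesssim\tau$ for all $B\in\mathcal B$.*

The proof is in Appendix E.

## 4 Interaction-adjusted Weighted Clustering Method

Learning labels and blocks together is circular. Wrong labels create spurious interactions, and features built on spurious interactions reinforce the wrong labels. We break the circle by giving the interaction features a very small weight at first and doubling its square in each round.

### 4.1 Algorithm

Fix a tuning constant $\gamma_0>1$. For a labeling $y$, let $\widehat n_k$ be the size of group $k$ and $\widehat P_{k,T}$ its empirical table on $T$. The sample version of (2) is
$$\widehat G(\mathcal T)=\sum_{T\in\mathcal T}\Big\{\sum_k\widehat n_kH(\widehat P_{k,T})+\gamma_0(|T|-1)\log J\Big\}.\tag{3}$$
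A *move* takes a set $U$ of at most $m$ items and a partition $\rho$ of $U$. It removes these items from their current parts and inserts the parts of $\rho$.

**Algorithm 2: Partition Search**

**Input:** Responses and a labeling $y$. **Output:** An admissible partition.

Start from $\mathcal S$. While some move lowers $\widehat G$ by more than 1, make such a move.

**Algorithm 3: Interaction-adjusted Weighted Clustering (IW-Clust)**

**Input:** Responses $\mathbf R_1,\dots,\mathbf R_n$ and $K,m,p,\gamma_0$. **Output:** $\widehat z\in[K]^n$.

Let $s_*=\lceil\log_2J\rceil$ and $\alpha_s^2=2^{s-s_*}$. Carry out steps 1 and 2 for each $i\in[n]$, and then step 3.

1. Set subject $i$ aside and put $\mathcal T^{(0)}=\mathcal S$. For $s=0,\dots,s_*$:
   - obtain $y^{(s)}$ by applying Algorithm 1 to the rows $\big(\Phi_{\mathcal S}(\mathbf R_j),\,\alpha_s\Phi_{\mathcal T^{(s)}}(\mathbf R_j)\big)$, $j\ne i$;
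   - if $s<s_*$, obtain $\mathcal T^{(s+1)}$ by applying Algorithm 2 to $y^{(s)}$.
2. Put $y^{[i]}=y^{(s_*)}$. With the tables of this labeling, give subject $i$ the label
$$\arg\max_{k\in[K]}\sum_{T\in\mathcal T^{(s_*)}}\log\max\big\{\widehat P_{k,T}(\mathbf R_{i,T}),\,p/2\big\}.\tag{4}$$
3. Permute the label names of each run $i$ so that $y^{[i]}$ agrees best with $y^{[1]}$ on their common subjects. Let $\widehat z_i$ be the renamed label (4).

Ties and empty groups are handled by any fixed rule. The leave-one-out scheme with a final alignment comes from Gao et al. (2017). There are $O(J^m)$ moves and $0\le\widehat G\lesssim J(n+\log J)$, so the running time is polynomial.

**Theorem 1.** *Assume Conditions 1 and 2, and fix $\gamma>\gamma_0>1$. Uniformly in $z\in\mathcal Z_n$, the output of IW-Clust satisfies*
$$\mathbb E\,\ell(\widehat z,z)\le\exp\{-(1-o(1))I_\gamma\}.\tag{5}$$
*If $I_\gamma\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$, then $\ell(\widehat z,z)=0$ with probability tending to one.*

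The proof is in Appendix A.

### 4.2 The Relationship between $I_\gamma$ and Earlier Exponents

Let $\boldsymbol\Sigma_k$ and $\sigma_k^2$ be the covariance and the sub-Gaussian variance proxy of the flattened response in class $k$. Let the columns of $\mathbf V$ be an orthonormal basis of the span of the centers, and put $\mathbf S_k=\mathbf V^\top\boldsymbol\Sigma_k\mathbf V$. When the $\mathbf S_k$ are invertible, let $\eta_{ab}$ be the smallest singular value of $\mathbf S_a^{-1/2}\mathbf S_b^{1/2}$. The exponent in (1) is
$$E_{\rm PCW}=\min_k\frac{\lambda_{\min}(\mathbf S_k)}{2\sigma_k^2}\cdot\min_{a\ne b}\Big(\frac{\eta_{ab}}{1+\eta_{ab}}\big\|\mathbf S_b^{-1/2}\mathbf V^\top(\theta_a-\theta_b)\big\|_2\Big)^2.\tag{6}$$
Huang and Gu (2025, eq. (3)) use certain matrices $\mathbf S_k^*\succeq\mathbf S_k$ and define
$$\mathsf{SNR}^2=\min_{a\ne b}\min\{q_a(x):q_a(x)=q_b(x)\},\qquad q_k(x)=\|\mathbf S_k^{*-1/2}(x-\mathbf V^\top\theta_k)\|_2^2.$$
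Binary items may also be coded by a single 0/1 coordinate, which divides both $\Delta_{ab}$ and $\sigma_k$ by $\sqrt2$.

**Proposition 1.** *Assume Conditions 1 and 2, and fix $\gamma>0$.*

1. *We have $(1+o(1))I_\gamma\ge\min_{a\ne b}\dfrac{\Delta_{ab}^2}{2(\sigma_a+\sigma_b)^2}\ge E_{\rm PCW}$.*
2. *For 0/1 items with $\max_{a,b}\|\theta_a-\theta_b\|_\infty\to0$, we have $(1+o(1))I_\gamma\ge\mathsf{SNR}^2/2$.*

The proof is in Appendix D.

**Remark.** *The gain can be unbounded. Take $K=q=m=2$ and $J=n$. Let $\lceil\sqrt{\log n}\rceil$ independent items have success probability $3/4$ in class 1 and $1/4$ in class 2. Let $\lceil8\log n\rceil$ pairs of fair coins agree with probability $3/4$ in class 1 and $1/4$ in class 2. Let the other items be independent fair coins. Both earlier exponents are $O(\sqrt{\log n})$. In contrast, $I_\gamma\ge4\log(4/3)\log n>1.1\log n$, so IW-Clust recovers every label.*

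**Remark.** *Huang and Gu (2025) assume linearly independent centers with a bounded condition number and $\mathsf{SNR}^2/\log\log(n\vee J)\to\infty$. Theorem 1 needs none of these. Lee and Gu (2026) bound the risk of spectral clustering in block dependent LCMs with an unspecified constant in the exponent, and recover the blocks under a minimum signal condition. For independent binary items, Lyu and Gu (2025) reach the exponent $\min_{a\neq b}\phi_{1/2}(P_a,P_b)$ by a likelihood refinement when $\Delta^2/(J\sqrt{\log n/n})\to\infty$. Rule (4) is a refinement of the same kind along a learned partition.*

## 5 Risk Lower Bound for Individual Models

Two blocks have the same *type* if some bijection between them carries the $K$ tables of one to those of the other. For a permutation $\nu$ of the items, $\mathbb P_{\nu,z}$ is the law of the data after the columns are permuted by $\nu$.

**Theorem 2.** *Assume Conditions 1 and 2, suppose that the blocks fall into $J^{o(1)}$ types, and fix $\gamma\in(0,1)$. Every estimator, even one that depends on $P_1,\dots,P_K$, satisfies*
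$$\max_{\nu,\ z\in\mathcal Z_n}\mathbb E_{\nu,z}\,\ell(\widehat z,z)\ge\exp\{-(1+o(1))I_\gamma\}.\tag{7}$$
*If $I_\gamma\le(1-\epsilon)\log n$ for a fixed $\epsilon>0$, then $\max_{\nu,\,z\in\mathcal Z_n}\mathbb P_{\nu,z}(\ell(\widehat z,z)>0)\ge\pi_{\min}/8-o(1)$.*

The proof is in Appendix B.

**Remark.** *Theorem 1 allows any $\gamma>1$ and Theorem 2 any $\gamma<1$. The bounds match whenever $I_{1-\epsilon}/I_{1+\epsilon}\to1$ as $n\to\infty$ and then $\epsilon\to0$.*

**Remark.** *Locating the blocks is a planted matching problem. See Cullina et al. (2018) for two views, and Wang and Hu (2026), who connect multi-view recovery thresholds with the multivariate mutual information of Chan et al. (2016). Impossibility of matching does not by itself give (7). One must also show that averaging over all plausible matchings does not help on the exponentially rare responses that cause errors.*

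## 6 Minimax Risk and Exact Recovery Threshold

Let $\mathcal P(I_n,\Delta_n)$ be the set of all models satisfying Condition 1 with $I^*\ge I_n$ and $\Delta\ge\Delta_n$. The number of types is now unrestricted. Define
$$\Lambda=\frac{m-1}{4m}\,\kappa\,\frac{J\log J}{n},\qquad\kappa=\max_{a\ne b}\Big(\frac1{\pi_a}+\frac1{\pi_b}\Big).\tag{8}$$

**Theorem 3.** *Suppose that $p<q^{-m}$, $\log^2J=O(n)$, $1+J/n=o(\Delta_n^2)$, $\Delta_n^2=o(I_n)$ and $I_n=o(J)$.*

1. *The minimax risk is*
$$\inf_{\widehat z}\ \sup_{\mathcal P(I_n,\Delta_n)\times\mathcal Z_n}\mathbb E\,\ell(\widehat z,z)=\exp\{-(I_n-\Lambda)_++o(I_n)\}.\tag{9}$$
2. *Suppose also that $\Delta_n^2=o(\log n)$, and fix $\epsilon\in(0,1)$. If $I_n\ge(1+\epsilon)(\log n+\Lambda)$, then IW-Clust with $\gamma_0=1+\epsilon/2$ recovers all labels with probability tending to one, uniformly over the class. If $I_n\le(1-\epsilon)(\log n+\Lambda)$, then every estimator has worst-case failure probability at least $\pi_{\min}/8-o(1)$.*

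The proof is in Appendix C.

**Remark.** *For $m\ge2$, the oracle exponent is attainable over this class if and only if $J\log J=o(nI_n)$. The cost $\Lambda$ does not depend on $q$. For binary items, the least favorable models in the proof are Ising-type LCMs made of short chains.*

# Appendices

## A Proof of Theorem 1

Condition 2 gives $\tau\to0$, and $J\to\infty$ because $\Delta^2\le2J$. Put
$$\omega=\Delta\sqrt{1+J/n},\qquad\delta=\sqrt\omega/\Delta,$$
so that $n+J=o(n\omega)$ and $\delta\to0$. For admissible $\mathcal T$ and $a\ne b$, Lemma 2(a) and the triangle inequality for product measures give
$$\Delta^2\lesssim d_{ab}^2(\mathcal T)\asymp d_{ab}^2(\mathcal T\wedge\mathcal B)\asymp I_{ab}(\mathcal T)\lesssim J.\tag{10}$$

Fix $1<\gamma_1<\gamma_2<\gamma_0$ and write $\mathcal V=\mathcal V_\gamma$. Write $T\sim B$ if $T$ meets the block $B$, and let $r_T$ be the number of such blocks. Call $T$ *crossing* if $r_T\ge2$, and put $\mathrm{cr}(\mathcal T)=\sum_{T\in\mathcal T}(r_T-1)$. In an admissible partition each part meets at most $m$ blocks, and each block meets at most $m$ parts.

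Steps 1–5 concern the run that sets a fixed subject $i$ aside. For a labeling $y$ of the other subjects, let $n_{kl}$ count those with $y_j=k$ and $z_j=l$, and let $\widehat P_{kl,T}$ be their empirical table. Define
$$w_{kl}=\frac{n_{kl}}{\widehat n_k},\qquad\widetilde P_{k,T}=\sum_lw_{kl}P_{l,T},\qquad X_T=\sum_{k,l}n_{kl}\,\mathrm{KL}(\widehat P_{kl,T}\|P_{l,T}).$$
By joint convexity,
$$\sum_k\widehat n_k\,\mathrm{KL}(\widehat P_{k,T}\|\widetilde P_{k,T})\le X_T.\tag{11}$$
Let $\mathbf E_{\mathcal T}$ be the matrix with rows $\Phi_{\mathcal T}(\mathbf R_j)-\mathbb E\Phi_{\mathcal T}(\mathbf R_j)$, $j\ne i$.

**Step 1: a uniform event.** We show that there is an event $\mathcal G_i$, independent of $\mathbf R_i$ and of probability at least $1-e^{-n\omega/2}$, on which
$$\sum_{T\in\mathcal T}\big(X_T-\gamma_1(r_T-1)\log J\big)_+\lesssim n\omega,\tag{12}$$
$$\|\mathbf E_{\mathcal T}\|^2\lesssim n\omega+\mathrm{cr}(\mathcal T)\log J\tag{13}$$
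for all labelings $y$ and all admissible $\mathcal T$.

At most $(2^mJ)^r$ sets have $r_T=r$. Hence, for any constant $C$,
$$\prod_{1\le|T|\le m}(1+CJ^{1-r_T})\le e^{C'J}.\tag{14}$$
Call a family $\mathcal F$ of sets of size at most $m$ *separated* if no two members meet a common block. For fixed $y$, the variables $X_T$, $T\in\mathcal F$, are then independent. Lemma 6(a) gives $\mathbb Ee^{X_T/\gamma_1}\le C$. By (14),
$$\mathbb E\sum_{\mathcal F\text{ separated}}\exp\Big\{\sum_{T\in\mathcal F}\big(X_T/\gamma_1-(r_T-1)\log J\big)\Big\}\le e^{C'J}.$$
So, except with probability $K^ne^{C'J-n\omega}$, every exponent here is at most $n\omega$ for every $y$. A part of an admissible partition shares a block with at most $m(m-1)$ other parts. Greedy coloring therefore splits the parts with a positive term in (12) into at most $m^2$ separated families, and (12) follows.

For unit vectors $u,v$, the variable $u^\top\mathbf E_{\mathcal T}v$ is a centered function of the independent variables $\mathbf R_{j,B}$. Changing $\mathbf R_{j,B}$ changes it by at most $2|u_j|\sum_{T\sim B}\|v_T\|_2$, and the squares of these bounds sum to at most $4m^2$. Lemma 6(b) and $1/4$-nets of the two spheres give $\mathbb P(\|\mathbf E_{\mathcal T}\|^2>C(n+J+x))\le e^{-x}$. Take $x=n\omega+\mathrm{cr}(\mathcal T)\log J$ and sum over $\mathcal T$ using (14). This proves (13).

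In Steps 2–5 we work on $\mathcal G_i$. All $o(1)$ terms there are deterministic and uniform in $i$ and $z$.

**Step 2: the partition search.** Call $y$ *accurate* if, after renaming its labels, all groups are nonempty and $w_{kk}\ge1-\delta$ for all $k$. Then $\widehat n_k=(1+o(1))n\pi_k$. Measure the effect of the wrong labels by
$$e_B(y)=\Big(\sum_{k,l}w_{kl}\|P_{k,B}-P_{l,B}\|_1^2-\tau^2\Big)_+,\qquad\Omega(y)=\omega+\delta\sum_{B\in\mathcal B}e_B(y).$$

*Claim.* Let $y$ be accurate, let $\widehat{\mathcal T}$ be the output of Algorithm 2, and put $\widetilde{\mathcal T}=\widehat{\mathcal T}\wedge\mathcal B$. There are numbers $u_B\ge0$ with $\sum_Bu_B^2\lesssim\Omega(y)$ such that, for all $k$ and $B$,
$$\mathrm{cr}(\widehat{\mathcal T})\log J\lesssim n\Omega(y),\tag{15}$$
$$\|P_{k,B}-P_{k,B}^{\widetilde{\mathcal T}}\|_1\lesssim\tau+u_B,\tag{16}$$
$$\|P_{k,N}-P_{k,N}^{\widetilde{\mathcal T}}\|_1\lesssim u_B\quad\text{for }N\in\mathcal V,\ N\subset B.\tag{17}$$

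To prove the claim, let $Y_T=\sum_k\widehat n_k\mathrm{KL}(\widehat P_{k,T}\|P_{k,T})$. By Cauchy–Schwarz,
$$\|\widetilde P_{k,T}-P_{k,T}\|_1^2\le\delta\sum_lw_{kl}\|P_{l,T}-P_{k,T}\|_1^2\le m\delta\sum_{B\sim T}(e_B+\tau^2).\tag{18}$$
Combining (11), (18) and Lemma 2(d) with $1+\eta=\gamma_2/\gamma_1$ gives
$$Y_T\le\gamma_2(r_T-1)\log J+C\delta\log J+\xi_T,\tag{19}$$
where
$$\xi_T=C\big(X_T-\gamma_1(r_T-1)\log J\big)_++Cn\delta\sum_{B\sim T}e_B.$$
By (12), $\sum_{T\in\mathcal T}\xi_T\lesssim n\Omega(y)$ for every admissible $\mathcal T$. Define
$$nu_B^2=\xi_B+\sum_{T\in\widehat{\mathcal T},\,T\sim B}\xi_T.$$
Then $\sum_Bu_B^2\lesssim\Omega(y)$.

For a partition $\rho$ of $U$, put $\widehat D(\rho)=\sum_k\widehat n_kD_\rho(\widehat P_{k,U})$. Splitting a part $U$ into $\rho$ changes $\widehat G$ by $\widehat D(\rho)-\gamma_0(|\rho|-1)\log J$. If every $P_{k,U}$ factorizes over $\rho$, then $\widehat D(\rho)\le Y_U$.

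Let $T\in\widehat{\mathcal T}$ be crossing. Splitting it along $\mathcal B$ is a move, so the stopping rule gives $Y_T\ge\gamma_0(r_T-1)\log J-1$. Since $\gamma_0>\gamma_2$, (19) yields
$$(r_T-1)\log J\lesssim\xi_T,\qquad Y_T\lesssim\xi_T.\tag{20}$$
Summing over $T$ proves (15).

Next let $N\subset B$, and let $T_1,\dots,T_r$ be the parts of $\widehat{\mathcal T}$ that meet $N$. Put $\rho=\{T_h\cap N\}_{h\le r}$ and $A=n\sum_k\pi_kD_\rho(P_{k,N})$. If $r=1$ then $A=0$, so suppose $r\ge2$. Consider the move that makes $\bigcup_h(T_h\cap B)$ a single part. It can be done in two stages.

- Cut each crossing $T_h$ into $T_h\cap B$ and $T_h\setminus B$. This raises $\widehat G$ by at most the sum of the corresponding $Y_{T_h}$, which is $O(nu_B^2)$ by (20).
- Merge the sets $T_h\cap B$. By data processing, this changes $\widehat G$ by at most $\gamma_0(r-1)\log J-\widehat D(\rho)$.

The stopping rule gives $\widehat D(\rho)\le\gamma_0(r-1)\log J+1+Cnu_B^2$. Pinsker's inequality and (19) also give
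$$\sum_k\widehat n_k\|\widehat P_{k,N}-P_{k,N}\|_1^2\le2Y_B\lesssim\delta\log J+nu_B^2.$$
By Lemma 2(c), for every fixed $\eta>0$,
$$(1-\eta-o(1))A\le(\gamma_0+o(1))(r-1)\log J+C_\eta nu_B^2.\tag{21}$$
Taking $N=B$ and using Pinsker's inequality proves (16). If $N\in\mathcal V$, Lemma 1 gives $(r-1)\log J\le A/\gamma$. Choosing $\eta<1-\gamma_0/\gamma$ in (21) then gives $A\lesssim nu_B^2$, which proves (17).

**Step 3: the rounds.** We show by induction on $s$ that $y^{(s)}$ is accurate and that, with the weights $w_{kl}$ of $y^{(s)}$,
$$\alpha_s^2\sum_{k,l}w_{kl}\,d_{kl}^2(\mathcal T^{(s)})\lesssim\omega,\qquad\alpha_s^2\,\Omega(y^{(s)})\le2\omega.\tag{22}$$
Only accuracy and the second inequality are passed to the next round, so the constants do not depend on $s$.

We have $\alpha_s^2\mathrm{cr}(\mathcal T^{(s)})\log J\lesssim n\omega$. For $s=0$ the left side is zero. For $s\ge1$, use (15), the induction hypothesis and $\alpha_s^2=2\alpha_{s-1}^2$. By (13), the noise matrix in round $s$ has squared norm at most
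$$\|\mathbf E_{\mathcal S}\|^2+\alpha_s^2\|\mathbf E_{\mathcal T^{(s)}}\|^2\lesssim n\omega=n\delta^2\Delta^2.$$
The centers of classes $k\ne l$ in this round are at squared distance at least $c(\Delta^2+\alpha_s^2d_{kl}^2(\mathcal T^{(s)}))$. Lemma 4 shows that $y^{(s)}$ has $O(n\delta^2)$ errors, so it is accurate. The same lemma gives the first inequality in (22).

For the second, it suffices to show $\alpha_s^2\sum_Be_B(y^{(s)})\lesssim\omega$, because $\alpha_s\le1$ and $\delta\to0$. For $s=0$ this follows from $\alpha_0^2\le1/J$ and $e_B\le4K$. For $s\ge1$, apply (16) to the partition $\mathcal T^{(s)}$ produced from $y^{(s-1)}$:
$$\|P_{k,B}-P_{l,B}\|_1^2\lesssim\sum_{T\in\mathcal T^{(s)},\,T\sim B}\|P_{k,T}-P_{l,T}\|_1^2+\tau^2+u_B^2.$$
Multiply by $w_{kl}$ and sum over $k\ne l$. These weights total at most $K\delta$, so the resulting multiple of $\tau^2$ is absorbed by the $\tau^2$ subtracted in $e_B$. Hence
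$$\sum_Be_B(y^{(s)})\lesssim\sum_{k,l}w_{kl}d_{kl}^2(\mathcal T^{(s)})+\Omega(y^{(s-1)})\lesssim\omega/\alpha_s^2,$$
which completes the induction.

From now on $\widehat{\mathcal T}=\mathcal T^{(s_*)}$. It satisfies (15)–(17) with $\Omega\le4\omega$. For the tables of $y^{(s_*)}$, put $\varepsilon_T=\max_k\|\widehat P_{k,T}-P_{k,T}\|_1$. By (11), (12), (15), the first inequality in (18), and (22),
$$\sum_{T\in\widehat{\mathcal T}}\varepsilon_T^2\lesssim\frac1n\sum_{T\in\widehat{\mathcal T}}X_T+\sum_{k,l}w_{kl}d_{kl}^2(\widehat{\mathcal T})\lesssim\omega.\tag{23}$$

**Step 4: the learned partition retains the visible information.** Fix $a\ne b$. If $\mathcal T$ refines $\mathcal B$, Cauchy–Schwarz and (10) give
$$\sum_B(\tau+u_B)\sum_{T\in\mathcal T,\,T\subset B}\|P_{a,T}-P_{b,T}\|_1^2\lesssim\tau d_{ab}^2(\mathcal T)+\sqrt\omega\,d_{ab}(\mathcal T)=o(I_{ab}(\mathcal T)).\tag{24}$$
Let $\mathcal T'=\widetilde{\mathcal T}\wedge\mathcal V$. Apply (17) and Lemma 2(b) on each $N\in\mathcal V$ to get
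$$|I_{ab}(\mathcal T')-I_{ab}(\mathcal V)|\lesssim\sqrt\omega\,d_{ab}(\mathcal V)+\omega=o(I_{ab}(\mathcal V)).$$

Let $g=\log(P_b^{\mathcal T'}/P_a^{\mathcal T'})$, and let $t$ attain $I_{ab}(\mathcal T')$. For any laws $F,F'$ and any function $g$, Hölder's inequality gives
$$\phi_t(F,F')\ge-(1-t)\log\mathbb E_Fe^{tg}-t\log\mathbb E_{F'}e^{-(1-t)g}.\tag{25}$$
For $(F,F')=(P_a^{\mathcal T'},P_b^{\mathcal T'})$, the right side equals $I_{ab}(\mathcal T')$. By (16), (17) and Lemma 1, $\|P_{k,B}^{\widetilde{\mathcal T}}-P_{k,B}^{\mathcal T'}\|_1\lesssim\tau+u_B$. By Lemma 3 and (24), the right side of (25) therefore changes by $o(I_{ab}(\mathcal T'))$ when we pass to $(P_a^{\widetilde{\mathcal T}},P_b^{\widetilde{\mathcal T}})$. Thus
$$I_{ab}(\widetilde{\mathcal T})\ge(1-o(1))I_{ab}(\mathcal T')\ge(1-o(1))I_\gamma.\tag{26}$$

**Step 5: classifying subject $i$.** Condition on the other rows and let $z_i=a$. Put $d=d_{ab}(\widetilde{\mathcal T})$. The score of $b$ minus the score of $a$ in (4) equals $(f+h)(\mathbf R_i)$, where
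$$f=\sum_{T\in\widehat{\mathcal T}}\log\frac{P_{b,T}}{P_{a,T}}=\log\frac{P_b^{\widetilde{\mathcal T}}}{P_a^{\widetilde{\mathcal T}}},\qquad h=\sum_{T\in\widehat{\mathcal T}}(h_{b,T}-h_{a,T}),$$
$$h_{k,T}=\log\frac{\max\{\widehat P_{k,T},p/2\}}{P_{k,T}}=\frac{\widehat P_{k,T}-P_{k,T}}{P_{k,T}}+O(\varepsilon_T^2).$$
The last expansion holds because there is no truncation when $\varepsilon_T\le p/2$, and all terms are bounded otherwise.

For $k\in\{a,b\}$, the linear term has mean zero under $P_k$. Its mean under $P_a$ is therefore $O(\varepsilon_T\|P_{a,T}-P_{b,T}\|_1)$. By (23), $|\mathbb E_{P_a}h|\lesssim\sqrt\omega\,d+\omega\lesssim\delta d^2$. As a function of the independent blocks, $h$ has squared bounded differences summing to $O(\omega)=O(\delta^2d^2)$. Lemma 6(b) gives
$$P_a(h\ge\sqrt\delta\,d^2)\le e^{-cd^2/\delta}.$$
Let $t$ attain $I_{ab}(\widetilde{\mathcal T})$. Markov's inequality, Lemma 3, (16) and (24) give
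$$P_a(f\ge-\sqrt\delta\,d^2)\le e^{\sqrt\delta d^2}\,\mathbb E_{P_a}e^{tf}=\exp\{-(1-o(1))I_{ab}(\widetilde{\mathcal T})\}.$$
Add the two bounds, sum over $b\ne a$, and use (10) and (26). On $\mathcal G_i$, the conditional probability that (4) is wrong is at most $e^{-(1-o(1))I_\gamma}$.

**Step 6: alignment.** On $\bigcap_i\mathcal G_i$, every $y^{[i]}$ is accurate. With consistent label names, two runs disagree on at most $2\delta n$ subjects. With any other names they disagree on at least $(\pi_{\min}-o(1))n$. So step 3 of the algorithm chooses consistent names, and
$$\mathbb E\,\ell(\widehat z,z)\le e^{-(1-o(1))I_\gamma}+ne^{-n\omega/2}.$$
The second term is negligible because $I_\gamma+\log n\lesssim J+n=o(n\omega)$. This proves (5). Exact recovery follows from $\mathbb P(\ell>0)\le n\mathbb E\ell$. □

## B Proof of Theorem 2

Write $\mathcal V=\mathcal V_\gamma$. For a pair $a\ne b$ and $t\in[0,1]$, define
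$$f=\log\frac{P_b^{\mathcal V}}{P_a^{\mathcal V}},\qquad Q\propto(P_a^{\mathcal V})^{1-t}(P_b^{\mathcal V})^t,\qquad\psi_{k,B}=\frac{P_{k,B}}{P_{k,B}^{\mathcal V}}-1,$$
and $d_B^2=\sum_{T\in\mathcal V,\,T\subset B}\|P_{a,T}-P_{b,T}\|_1^2$. The law $Q$ factorizes over $\mathcal V$. For $k\in\{a,b\}$ and any fixed $\gamma>0$,
$$\|\psi_{k,B}\|_\infty\lesssim\tau,\qquad\|Q_B-P_{k,B}^{\mathcal V}\|_1\lesssim d_B,\qquad|\mathbb E_Q\psi_{k,B}|\lesssim\tau d_B^2.\tag{27}$$
The first bound is Lemma 1, and the second follows from the definition of $Q$. For the third, let $f_B$ be the contribution of $B$ to $f$. Then $1+\mathbb E_Q\psi_{a,B}=\mathbb E_{P_a}e^{tf_B}/\mathbb E_{P_a^{\mathcal V}}e^{tf_B}$, and Lemma 3 applies. The case $k=b$ is symmetric.

In this appendix, take $(a,b)$ and $t$ attaining $I:=I_\gamma$. The concave function $\phi_t$ vanishes at $t=0,1$, so $t$ is interior and $\mathbb E_Qf=0$. By (10), $\mathrm{Var}_Qf\lesssim\sum_Bd_B^2\lesssim I$ and $1+J/n=o(I)$. With $v=I^{2/3}$, we thus have
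$$Q(|f|\le v)\to1,\qquad P_a^{\mathcal V}e^{tf}=P_b^{\mathcal V}e^{-(1-t)f}=e^{-I}Q.\tag{28}$$

**Step 1: the prior.** Refine the types so that their bijections also preserve $\mathcal V$. There are still $J^{o(1)}$ types. For each type, identify its blocks with a reference block and number the visible parts $1,\dots,r$. Independently for each type and each $h=2,\dots,r$, shuffle the $h$-th parts uniformly among the blocks of that type. Call the resulting random permutation $\nu$, and write $F^\nu$ for the permuted version of a law $F$. The objects $P_k^{\mathcal V}$, $f$ and $Q$ are invariant under $\nu$.

For the labels we use a standard reduction (see Dreveton et al., 2024). Let $n_0=\lfloor\pi_{\min}n/8\rfloor$. Draw $z_1,\dots,z_{n_0}$ independently from $\pi$, and fix the other labels with class counts $(n-n_0)\pi_k+O(1)$. Rename the labels of $\widehat z$ to agree best with the fixed ones. Then
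$$\ell(\widehat z,z)\ge\frac1n\sum_{i\le n_0}\mathbf 1\{\widehat z_i\ne z_i\}.\tag{29}$$
Indeed, two different namings together make at least $\pi_{\min}n/2$ errors on the fixed subjects. Any naming other than the chosen one therefore makes at least $\pi_{\min}n/4\ge n_0$ errors there.

Fix $i\le n_0$. Call $z_{-i}$ *typical* if $z\in\mathcal Z_n$ whatever the value of $z_i$. This has probability $1-o(1)$. Condition on a typical $z_{-i}$, and let $\mathcal D$ be the rows other than $i$. Define
$$\bar P_k=\mathbb E[P_k^\nu\mid\mathcal D],\qquad\bar L_k=\bar P_k/P_k^{\mathcal V}.$$
The estimates below are uniform in $i$ and in typical $z_{-i}$.

**Step 2: the predictive law under tilting.** Fix $k\in\{a,b\}$, and introduce the auxiliary law
$$W=\frac QZ\prod_B(1+\psi_{k,B}),\qquad Z=\prod_B(1+\mathbb E_Q\psi_{k,B}).$$
By (27), $|\log Z|\lesssim\tau I$. Put $\bar W=\mathbb E[W^\nu\mid\mathcal D]=Q\bar L_k/Z$.

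Append to $\mathcal D$ a further $n'=\lceil\eta n\rceil$ rows, independent with law $W^\nu$ given $\nu$. Since $W_B/Q_B=1+O(\tau)$, also $W_B/W_B^{\mathcal V}=1+O(\tau)$. Each new row therefore contributes $O(\tau^2)$ to the sums in (34) below. By Lemma 1, for a small fixed $\eta>0$ the enlarged sample satisfies (34) with some $\gamma'<1$. By Lemma 5, its divergence from the product reference law is at most $J^{1-c}$.

Expand this divergence by the chain rule, with the new rows last. Averaging the conditional law of a new row over the earlier new rows gives $\bar W$. By convexity, each new row contributes at least $\mathbb E\,\mathrm{KL}(\bar W\|W^{\mathcal V})$. Hence
$$\mathbb E\,\mathrm{KL}(\bar W\|W^{\mathcal V})\lesssim J^{1-c}/n.$$
Bounding the divergence of a slightly larger sample is a device from the study of all-or-nothing transitions (Reeves et al., 2019). Here the added rows come from the tilted law.

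Let $T\in\mathcal V$ and $T\subset B$. The function $\psi_{k,B}$ has conditional mean zero given $x_T$ under $P_k^{\mathcal V}$. By (27), its conditional mean under $Q$ is $O(\tau d_B)$, so $W_T/Q_T=1+O(\tau d_B)$. Every $W^\nu$, and hence $\bar W$, has marginal $W_T$ on $T$. It follows that
$$\mathbb E\,\mathrm{KL}(\bar W\|Q)=\mathbb E\,\mathrm{KL}(\bar W\|W^{\mathcal V})+\sum_{T\in\mathcal V}\mathrm{KL}(W_T\|Q_T)\lesssim\frac{J^{1-c}}n+\tau^2I.\tag{30}$$

**Step 3: reversing the divergence.** Let $g=\log(\bar W/Q)$. Changing $x_T$ for one $T\in\mathcal V$ multiplies each $W^\nu/Q$ by $1+O(\tau)$, and so changes $g$ by $O(\tau)$. Lemma 6(b) and (c) give, for all $s>0$,
$$s(\mathbb E_{\bar W}g-\mathbb E_Qg)\le\mathrm{KL}(\bar W\|Q)+Cs^2J\tau^2.$$
Since $\mathbb E_{\bar W}g\ge0$, optimizing in $s$ gives $-\mathbb E_Qg\lesssim\{J\tau^2\mathrm{KL}(\bar W\|Q)\}^{1/2}$. By (30) and Condition 2,
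$$J\tau^2\,\mathbb E\,\mathrm{KL}(\bar W\|Q)\lesssim\Big(\frac Jn\Big)^2\frac{\log J}{J^c}+\frac Jn\,I\,\frac{\log^2J}n=o(I^2).$$
Also $\mathbb E_Qg_+\le\mathbb E_Qe^g=1$. Hence $\mathbb E\,\mathbb E_Qg_-=o(I)$. By Markov's inequality, $\log\bar L_k=g+\log Z\ge-o(I)$ with probability tending to one, when the argument is drawn from $Q$ independently of $\mathcal D$. This holds for both $k=a$ and $k=b$. By (28),
$$\mathbb E\sum_x\min\{\bar P_a(x),\bar P_b(x)\}=e^{-I}\,\mathbb E\,\mathbb E_Q\min\{\bar L_ae^{-tf},\bar L_be^{(1-t)f}\}\ge e^{-(1+o(1))I}.$$
Given $z_{-i}$, every estimator of $z_i$ errs with probability at least $\pi_{\min}$ times the left side. With (29), this gives $\mathbb E[\ell(\widehat z,z)\mathbf 1\{z\in\mathcal Z_n\}]\ge e^{-(1+o(1))I}$, and (7) follows.

**Step 4: failure of exact recovery.** Suppose $I\le(1-\epsilon)\log n$. Then $J=o(n\log n)$, so $Z\to1$ and the right side of (30) tends to zero. By Pinsker's inequality and (28),
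$$M_i:=\mathbb E_Q\big[\min\{\bar L_a,\bar L_b\}\mathbf 1\{|f|\le v\}\big]\to1\quad\text{in probability}.$$
Let $n_1'=\lfloor e^{I+v}/4\rfloor$, which is at most $n_0$ for large $n$. Given the data and labels, independently mark each subject $i\le n_1'$ with probability $\zeta_{z_i}(\mathbf R_i)$, where
$$\zeta_a=e^{tf-v}\mathbf 1\{|f|\le v\},\qquad\zeta_b=e^{-(1-t)f-v}\mathbf 1\{|f|\le v\},$$
and $\zeta_k=0$ for the other classes. By (28) and $Z\to1$, a subject is marked with probability at most $2e^{-I-v}$. So with probability at least $1/2$, no subject other than $i$ is marked.

Given the other rows, labels and marks, subject $i$ is marked and misclassified with probability at least
$$\pi_{\min}\sum_x\min\{\zeta_a\bar P_a,\zeta_b\bar P_b\}(x)=\pi_{\min}e^{-I-v}M_i.$$
The events that $i$ is the only marked subject and is misclassified are disjoint. Their total probability is at least $n_1'\pi_{\min}e^{-I-v}(1/2-o(1))=\pi_{\min}/8-o(1)$. Now use (29) and $\mathbb P(z\notin\mathcal Z_n)\to0$. □

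## C Proof of Theorem 3

**Upper bounds.** We first show that, for fixed $\gamma>0$,
$$I^*\le(1+o(1))(I_\gamma+\gamma\Lambda).\tag{31}$$
This is trivial for $m=1$, so let $m\ge2$. Use the notation of (27) for any pair $a\ne b$ and any $t$, and drop $B$ from $\psi_{k,B}$. A Taylor expansion and (27) give
$$\begin{aligned}\phi_t(P_{a,B},P_{b,B})-\phi_t(P_{a,B}^{\mathcal V},P_{b,B}^{\mathcal V})&=-\log\mathbb E_Q\big[(1+\psi_a)^{1-t}(1+\psi_b)^t\big]\\&=\frac{t(1-t)}2\,\mathbb E_Q(\psi_a-\psi_b)^2+O(\tau^3+\tau d_B^2).\end{aligned}\tag{32}$$
By Cauchy–Schwarz, $(\psi_a-\psi_b)^2\le\kappa(\pi_a\psi_a^2+\pi_b\psi_b^2)$. Again by (27),
$$\mathbb E_Q\psi_k^2=2\,\mathrm{KL}(P_{k,B}\|P_{k,B}^{\mathcal V})+O(\tau^3+\tau^2d_B).$$
Lemma 1 and $\tau^2d_B\le\tau^3+\tau d_B^2$ now bound (32) by
$$\frac{\gamma\kappa}4(|B|-1)\tau^2+O(\tau^3+\tau d_B^2).$$
There are at least $J/m$ blocks, so $\sum_B(|B|-1)\le(1-1/m)J$. Summing over $B$ and maximizing over $t$ gives $I_{ab}(\mathcal B)\le(1+O(\tau))(I_{ab}(\mathcal V)+\gamma\Lambda)$. This proves (31).

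Theorem 1 applies along every sequence of models in the class, and hence uniformly. If $\Lambda\le I_n$, then (5) and (31) give an exponent of at least $I_n-\Lambda-(\gamma-1)I_n-o(I_n)$. If $\Lambda>I_n$, use $\ell\le1$. Since $\gamma>1$ is arbitrary, the upper bound in (9) follows. For part 2, take $\gamma=1+2\epsilon/3$. Then (31) gives $I_\gamma\ge(1+\epsilon/2)\log n$ for large $n$, and Theorem 1 applies.

**Lower bounds.** Fix $\gamma'\in(0,1)$ and a sequence $I_0$ with
$$I_0\le2I_n,\qquad\Delta_n^2=o(I_0),\qquad\liminf\,(I_0+\gamma'\Lambda)/I_n>1.\tag{33}$$
We construct a model in $\mathcal P(I_n,\Delta_n)$ with $I_\gamma\le(1+o(1))I_0$ for each fixed $\gamma\in(\gamma',1)$. Let $(a,b)$ attain $\kappa$. Let $\chi:[q]\to\mathbb R$ have mean zero and variance one under the uniform law.

*Independent items.* Reserve $J_0=\lceil\sqrt{I_nJ}\rceil=o(J)$ items for each class $k$. On these items, class $k$ has table $q^{-1}(1+h_k\chi)$ and the other classes are uniform. Take $J_0h_k^2=4I_0$ for $k\in\{a,b\}$, and $J_0h_k^2=16I_n$ otherwise. Then all $h_k\to0$ and $\Delta^2\ge8I_0/q$. These items contribute $4t(1-t)I_0+o(I_0)$ to $\phi_t(P_a,P_b)$. For any other pair they contribute at least $(2-o(1))I_n$ to $\phi_{1/2}$.

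*Chains.* Group the remaining items into $(1-o(1))J/m$ blocks of size $m$, leaving fewer than $m$ independent uniform items. Give each block the tables
$$P_{k,B}(x)=q^{-m}\prod_{j=1}^{m-1}\big(1+\beta_k\chi(x_j)\chi(x_{j+1})\big).$$
Here $\beta_a=\beta/\pi_a$, $\beta_b=-\beta/\pi_b$, the other $\beta_k$ vanish, and $\beta^2=2\gamma'\tau^2/\kappa$. By the expansion in (32), each block contributes $(1+o(1))(m-1)\beta^2\kappa^2/8$ to $\phi_{1/2}(P_a,P_b)$. The total is $(1+o(1))\gamma'\Lambda$. By (33), $I^*\ge I_n$ for large $n$. All tables on at most $m$ items tend to uniform ones and $p<q^{-m}$, so the model belongs to the class.

Each block is a Markov chain in which neighbors have mutual information $(1+o(1))\beta_k^2/2$. The items of a subset $U$ of the block again form a Markov chain. If $\rho$ splits $U$ into singletons, data processing therefore gives
$$n\sum_k\pi_kD_\rho(P_{k,U})\le(1+o(1))(|U|-1)\frac{n\beta^2\kappa}2=(\gamma'+o(1))(|U|-1)\log J.$$
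Thus $\mathcal V_\gamma=\mathcal S$ and $I_\gamma\le(1+o(1))I_0$. There are at most $K+2$ types, and the class is closed under permutations of the items, so Theorem 2 applies.

For part 1, fix $\eta\in(0,1/2)$ and take $\gamma'=1-\eta$ and $I_0=(I_n-\gamma'\Lambda)_++\eta I_n$. Then (33) holds and $I_0\le(I_n-\Lambda)_++3\eta I_n$. Since $\eta$ is arbitrary, (7) gives the lower bound in (9).

For part 2, take $\gamma'=1-\epsilon/2$ and $I_0=\min\{2I_n,(1-\epsilon/2)\log n\}$. Again (33) holds, and the second assertion of Theorem 2 finishes the proof. □

## D Proof of Proposition 1

Let $\mu=\theta_b-\theta_a$, and let $\Psi_k$ be the log moment generating function of the centered flattened response under $P_k$. Apply (25) to $(P_a^{\mathcal V},P_b^{\mathcal V})$, with $g$ the inner product of a vector $v$ and the flattened response. Lemmas 1 and 3 let us replace $P_k^{\mathcal V}$ by $P_k$, which gives
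$$I_{ab}(\mathcal V)\ge t(1-t)v^\top\mu-(1-t)\Psi_a(tv)-t\Psi_b(-(1-t)v)-C\tau\|v\|_2^2.\tag{$*$}$$

**Part 1.** We have $\Psi_k(v)\le\sigma_k^2\|v\|_2^2/2$, and $\sigma_k\gtrsim1$ by Condition 1. Take $t=\sigma_b/(\sigma_a+\sigma_b)$ and $v=\mu/(\sigma_a\sigma_b)$ in $(*)$. This gives the first inequality.

For the second, put $x_k=\|\mathbf S_k^{-1/2}\mathbf V^\top\mu\|_2$ and $\lambda=\min_k\lambda_{\min}(\mathbf S_k)/\sigma_k^2$. Then $\eta_{ab}\le x_a/x_b$ and $x_k\le\Delta_{ab}/(\sqrt\lambda\,\sigma_k)$. Hence
$$\frac{\eta_{ab}\,x_b}{1+\eta_{ab}}\le\Big(\frac1{x_a}+\frac1{x_b}\Big)^{-1}\le\frac{\Delta_{ab}}{\sqrt\lambda\,(\sigma_a+\sigma_b)}.$$
Substitute this in (6).

**Part 2.** In the 0/1 coding, $\boldsymbol\Sigma_{(t)}=t\boldsymbol\Sigma_a+(1-t)\boldsymbol\Sigma_b$ is block diagonal with eigenvalues of order one. So $v=\boldsymbol\Sigma_{(t)}^{-1}\mu$ satisfies $\|v\|_\infty\to0$. A blockwise expansion gives $\Psi_k(sv)=s^2v^\top\boldsymbol\Sigma_kv/2+o(\|v\|_2^2)$ for $|s|\le1$. By $(*)$,
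$$(2+o(1))I_{ab}(\mathcal V)\ge\max_tt(1-t)\,\mu^\top\boldsymbol\Sigma_{(t)}^{-1}\mu.$$
In the identity $\mu^\top\boldsymbol\Sigma_{(t)}^{-1}\mu=\max_v(2v^\top\mu-v^\top\boldsymbol\Sigma_{(t)}v)$, restrict $v$ to the span of $\mathbf V$ and use $\mathbf S_k^*\succeq\mathbf S_k$. The right side above is then at least
$$\max_tt(1-t)\,\mu^\top\mathbf V\big(t\mathbf S_a^*+(1-t)\mathbf S_b^*\big)^{-1}\mathbf V^\top\mu=\max_t\min_x\{(1-t)q_a(x)+tq_b(x)\}.$$
By the minimax theorem, this equals $\min_x\max\{q_a(x),q_b(x)\}$. At the minimizer $q_a=q_b$, so the value is at least $\mathsf{SNR}^2$. □

## E Auxiliary Lemmas

**Proof of Lemma 1.** Splitting a part $U$ into $\rho$ changes (2) by $n\sum_k\pi_kD_\rho(P_{k,U})-\gamma(|\rho|-1)\log J$. This is negative when a part meeting several blocks is split along $\mathcal B$, so $\mathcal V$ refines $\mathcal B$. The two inequalities say that neither splitting nor merging improves a minimizer. The last assertion follows from Pinsker's inequality. □

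Call a table on at most $m$ items *regular* if its entries are bounded below by a positive constant.

**Lemma 2.** *Let $F,F',F_1,F_1'$ be regular tables and $\widehat F$ any table, all on the same items. Fix $\eta>0$. Uniformly in $t\in[0,1]$:*

(a) *$\phi_t(F,F')\lesssim\|F-F'\|_1^2\lesssim\phi_{1/2}(F,F')$;*

(b) *$|\phi_t(F_1,F_1')-\phi_t(F,F')|\lesssim u\|F-F'\|_1+u^2$, where $u=\|F_1-F\|_1+\|F_1'-F'\|_1$;*

(c) *$D_\rho(\widehat F)\ge(1-\eta)D_\rho(F)-C_\eta\|\widehat F-F\|_1^2$;*

(d) *$\mathrm{KL}(\widehat F\|F)\le(1+\eta)\mathrm{KL}(\widehat F\|F')+C_\eta\|F'-F\|_1^2$.*

*Proof.* On pairs of regular tables, $\phi_t$ has bounded second derivatives. It vanishes at $F=F'$, and so does its gradient along the simplex. This gives (b) and the first inequality in (a). The second follows from $\phi_{1/2}(F,F')\ge\frac12\sum_x(\sqrt F-\sqrt{F'})^2$.

The function $D_\rho$ is bounded on the simplex and has bounded derivatives of orders one and two near $F$. Hence
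$$|D_\rho(\widehat F)-D_\rho(F)-\langle\nabla,\widehat F-F\rangle|\le C\|\widehat F-F\|_1^2$$
for all $\widehat F$, where $\nabla$ is the gradient at $F$ along the simplex. Apply this at $F-\nabla/C'$ for a large constant $C'$. Since $D_\rho\ge0$, we get $\|\nabla\|_2^2\lesssim D_\rho(F)$. Young's inequality then gives (c).

For (d), write
$$\mathrm{KL}(\widehat F\|F)=\mathrm{KL}(\widehat F\|F')+\mathrm{KL}(F'\|F)+\langle\widehat F-F',\log(F'/F)\rangle.$$
The last two terms are $O(\|F'-F\|_1^2+\|\widehat F-F'\|_1\|F'-F\|_1)$. Apply the inequalities of Pinsker and Young. □

**Lemma 3.** *Let $\mathcal T$ refine $\mathcal B$, let $F=F^{\mathcal B}$ have regular block tables, and let $g(x)=\sum_{T\in\mathcal T}g_T(x_T)$. Then*
$$\big|\log\mathbb E_Fe^g-\log\mathbb E_{F^{\mathcal T}}e^g\big|\lesssim\sum_B\|F_B-F_B^{\mathcal T}\|_1\sum_{T\in\mathcal T,\,T\subset B}\|g_T\|_\infty^2.$$

*Proof.* Both expectations factorize over blocks, so consider one block and put $s=\sum_{T\subset B}\|g_T\|_\infty^2$. If $s\ge1$, use $|\log(F_B/F_B^{\mathcal T})|\lesssim\|F_B-F_B^{\mathcal T}\|_1$. If $s<1$, both expectations are of order one, and
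$$\prod_{T\subset B}e^{g_T}=1+\sum_{T\subset B}(e^{g_T}-1)+O(s).$$
The first two terms have the same mean under both laws. The means of the remainder differ by $O(s\|F_B-F_B^{\mathcal T}\|_1)$. □

The next lemma is a standard deterministic bound (compare Löffler et al., 2021).

**Lemma 4.** *Let $\mathbf X=\mathbf M+\mathbf E$, where row $j$ of $\mathbf M$ is $\mu_{z_j}$ and all class sizes are of order $n$. If $\|\mathbf E\|^2=o(n\min_{k\ne l}\|\mu_k-\mu_l\|_2^2)$, then the output $y$ of Algorithm 1 satisfies $\sum_j\|\mu_{y_j}-\mu_{z_j}\|_2^2\lesssim\|\mathbf E\|^2$ after renaming its labels.*

*Proof.* The matrix $\widehat{\mathbf M}=\widehat{\mathbf U}\widehat{\mathbf D}\widehat{\mathbf V}^\top$ satisfies $\|\widehat{\mathbf M}-\mathbf M\|_F^2\le2K(2\|\mathbf E\|)^2$. This also bounds the optimal $K$-means cost of its rows, which are isometric to those of $\widehat{\mathbf U}\widehat{\mathbf D}$. So the fitted centers $c_k$ satisfy $\sum_j\|c_{y_j}-\mu_{z_j}\|_2^2\lesssim\|\mathbf E\|^2$. Averaging over class $k$ produces a fitted center within squared distance $O(\|\mathbf E\|^2/n)$ of $\mu_k$. These $K$ centers are distinct by the hypothesis. Name them $c_1,\dots,c_K$ and apply the triangle inequality. □

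**Lemma 5.** *Let $\mathcal V$, the types and $\nu$ be as in Appendix B. Let $F_1,\dots,F_{\tilde n}$, $\tilde n\le2n$, be laws that factorize over $\mathcal B$, each having equal tables on blocks of the same type. Suppose that $F_{j,B}/F_{j,B}^{\mathcal V}=1+O(\tau)$ entrywise. Suppose also that, for a fixed $\gamma'<1$,*
$$\sum_jD_\rho(F_{j,U})\le\gamma'(|\rho|-1)\log J\tag{34}$$
*whenever $\rho\subset\mathcal V$ consists of parts of one block and has union $U$. Then, for some $c>0$ and all large $n$,*
$$\mathrm{KL}\Big(\mathbb E_\nu\bigotimes_jF_j^\nu\,\Big\|\,\bigotimes_jF_j^{\mathcal V}\Big)\le J^{1-c}.$$

*Proof.* The divergence adds over types. Consider a type with $M$ blocks of $r\ge2$ visible parts each. Let $\mu$ be the joint law of the data in the $r$ parts of one unshuffled block, taken over all rows. For $S\subset[r]$, let $L_S$ be the density of the marginal $\mu_S$ with respect to the product of its one-part marginals. Put $L=L_{[r]}$ and $D=\mathbb E_\mu\log L\le m\log J$.

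Let $Y_{h,l}$ be the observed data in part $h$ at block position $l$. Given the shuffles $\nu_2,\dots,\nu_r$, the tuples $(Y_{1,l},Y_{2,\nu_2(l)},\dots,Y_{r,\nu_r(l)})$ are independent with law $\mu$. The divergence for this type is thus $MD-\mathrm{MI}(\nu;Y)$, where $\mathrm{MI}$ is mutual information. Revealing the positions of one tuple leaves the same problem with one block fewer. By the chain rule, the divergence equals
$$\sum_{M'=1}^M(D-\mathrm{MI}_{M'}),\tag{35}$$
where $\mathrm{MI}_{M'}$ is the mutual information between $(\nu_2(1),\dots,\nu_r(1))$ and $Y$ in the problem with $M'$ blocks.

Put $\epsilon=(1-\gamma')/3$, and define
$$\mathcal A=\big\{L_S\le J^{(1-2\epsilon)(|S|-1)}\text{ for all nonempty }S\big\},\qquad g=L\mathbf 1_{\mathcal A}+1/J.$$
Under $\mu$, $\log L_S$ is a sum of at most $2n$ independent terms of size $O(\tau)$. By (34), its mean is at most $(1-3\epsilon)(|S|-1)\log J$. Lemma 6(b) gives $\mu(\mathcal A^c)\lesssim J^{-2c_1}$ for some $c_1>0$. Also $\mathbb E_\mu(\log L)^2\lesssim\log^2J$. By Cauchy–Schwarz,
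$$\mathbb E_\mu\log g\ge\mathbb E_\mu[\mathbf 1_{\mathcal A}\log L]-\mu(\mathcal A^c)\log J\ge D-O(J^{-c_1}\log J).$$

Now let $l_2,\dots,l_r$ be independent and uniform on $[M']$, independent of everything else. Group the entries of $(Y_{1,1},Y_{2,l_2},\dots,Y_{r,l_r})$ according to the true tuple they belong to. A partition $\rho$ of $[r]$ arises in this way with probability at most $(M')^{|\rho|-r}$. Given $\rho$, the entries have density $\prod_{S\in\rho}L_S$, which on $\mathcal A$ is at most $J^{(1-2\epsilon)(r-|\rho|)}$. Since $L$ integrates to one, for $M'\ge J^{1-\epsilon}$ we get
$$\mathbb E\,g(Y_{1,1},Y_{2,l_2},\dots,Y_{r,l_r})\le\frac1J+\sum_\rho\Big(\frac{J^{1-2\epsilon}}{M'}\Big)^{r-|\rho|}\le1+O(J^{-\epsilon}).$$

Apply Lemma 6(c) with the function $\log g$ to the joint law of positions and data and to the product of their marginals. It gives $D-\mathrm{MI}_{M'}\le J^{-c_2}$ for $M'\ge J^{1-\epsilon}$ and some $c_2>0$. For smaller $M'$, use $D-\mathrm{MI}_{M'}\le m\log J$. So (35) is at most $MJ^{-c_2}+mJ^{1-\epsilon}\log J$. Summing over the $J^{o(1)}$ types proves the lemma. □

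**Lemma 6** (known inequalities).

(a) (Agrawal, 2020.) *If $\widehat F$ is the empirical law of $N$ independent draws from a law $F$ on $d$ points, then $\mathbb Ee^{sN\mathrm{KL}(\widehat F\|F)}\le(1-s)^{-(d-1)}$ for $0\le s<1$.*

(b) (McDiarmid, 1989.) *Let $g$ be a function of independent variables that changes by at most $c_j$ when the $j$-th variable changes. Then $\log\mathbb Ee^{s(g-\mathbb Eg)}\le s^2\sum_jc_j^2/8$ for all $s$, and $\mathbb P(g-\mathbb Eg\ge x)\le\exp(-2x^2/\sum_jc_j^2)$ for $x>0$.*

(c) (Donsker and Varadhan, 1975.) *For laws $F,F'$ on a finite set and any function $g$, $\mathbb E_Fg\le\mathrm{KL}(F\|F')+\log\mathbb E_{F'}e^g$.*

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10):6297–6302.

Bowers, J. and Culpepper, S. (2022). Dependent latent class models. *arXiv:2205.08677*.

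Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T., and Liu, T. (2016). Info-clustering: A mathematical theory for data clustering. *arXiv:1605.01233*.

CPSM. *Covariance Projected Spectral Method: Exact Recovery and Hypothesis Test of Latent Class in High Dimension*. Manuscript.

Cullina, D., Mittal, P., and Kiyavash, N. (2018). Fundamental limits of database alignment. *arXiv:1805.03829*.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28(1):1–47.

Dreveton, M., Gözeten, A., Grossglauser, M., and Thiran, P. (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. *Conference on Learning Theory*; *arXiv:2402.15432*.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research*, 18(60):1–45.

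Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika*, 61(2):215–231.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. *arXiv:2502.02580*.

Lee, S. and Gu, Y. (2026). Beyond local independence: High-dimensional latent class graphical models with shared block structure. *arXiv:2606.29631*.

Löffler, M., Zhang, A. Y., and Zhou, H. H. (2021). Optimality of spectral clustering in the Gaussian mixture model. *The Annals of Statistics*, 49(5):2506–2530.

Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. *arXiv:2506.07167*.

Marbac, M., Biernacki, C., and Vandewalle, V. (2015). Model-based clustering for conditionally correlated categorical data. *Journal of Classification*, 32(2):145–175.

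McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Narayanan, H. (1991). The principal lattice of partitions of a submodular function. *Linear Algebra and its Applications*, 144:179–216.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. *arXiv:2611.32892*.
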